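\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{The Upload--Download Tradeoff of Two-Server Private Information Retrieval with Result Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval with result verification, a client privately obtains one of $m$ files of $L$ bits, and a dishonest server can make it accept a wrong file with probability at most $2^{-\lambda}$. Earlier information-theoretic two-server schemes pay $\lambda$ times a growing function of $m$ for this guarantee. We remove that factor when $\lambda$ is large compared with $m$. For every fixed $m$, as $\lambda\to\infty$ with $L=\Theta(\lambda)$, a total of $2L+8\lambda+o(\lambda)$ bits suffices, upload included. More generally, queries of $u\lambda$ bits and answers of $L+d\lambda$ bits suffice, up to $o(\lambda)$, whenever $u,d>1$ and $(u-1)(d-1)\ge1$. For a pair $(u,d)$ to work for every $m$, this condition is also necessary among linear schemes that cancel the unwanted files with fixed coefficients. For arbitrary one-round schemes with deterministic servers, perfect privacy and perfect correctness, $(u-1)(d-1)\ge1/4$ is necessary. The construction places hash keys on a graph made of induced matchings, and it extends to any number of servers.
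\end{abstract}

\section{Introduction}

In \emph{private information retrieval} (PIR), a client obtains one of $m$ files, each $L$ bits long, from servers that hold copies of all of them, and no single server learns which file was wanted~\cite{chor}. Two cost measures are in use. The first counts all bits sent in either direction. For two servers and one-bit files, it lies between $\Omega(\log m)$~\cite{WdW} and $m^{o(1)}$~\cite{DG,PSM}. The second counts only the download, on the grounds that one query can be reused for every bit of a long file~\cite{SJ}. Thus two servers can deliver a file with $2m$ bits of upload and $2L$ bits of download, and this rate of $1/2$ is optimal as $m\to\infty$.

A scheme has \emph{result verification} with error $2^{-\lambda}$ if a dishonest server can make the client accept a wrong file with at most that probability. Reusing a query gives the cheater nothing new to guess, so the upload has to be reconsidered. The known information-theoretic approaches are as follows.
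\begin{itemize}
\item \emph{A second query with a secret multiplier.} Kruglik, Dau, Kiah and Wang~\cite{KDKW}, whose work is our starting point, use about $4m\lambda$ bits of upload and $4L$ bits of download. They bring the download close to $2L$ under the discrete logarithm assumption. The method was extended to polynomial PIR schemes in~\cite{twice}.
\item \emph{Sublinear PIR over a large field.} The schemes of Ke and Zhang~\cite{KZ1,KZ2} use $O(\sqrt m\,\lambda)$ bits for two servers and $\lambda$-bit files.
\item \emph{Repetition.} The compilers of Eriguchi, Kurosawa and Nuida~\cite{EKN1,EKN2} and of Alon and Beimel~\cite{AB} run a plain PIR scheme many times. The number of runs grows with $\lambda$, and each run costs $\Omega(\log m)$ bits.
\end{itemize}
In every information-theoretic two-server scheme that we know of, a bit of security therefore becomes more expensive as the number of files grows. Is this unavoidable?

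In this paper we show that it is not, provided that $\lambda$ is large compared with $m$. We also show that the upload and the download cannot both be minimized. As in~\cite{KDKW}, where a file has $t$ symbols of $\FF_p$ and the error is about $1/p$, we write $L\approx t\lambda$. We fix $m$ and $t$ and let $\lambda\to\infty$. Suppose that, for every $m$, each query has about $u\lambda$ bits and each answer has about $L+d\lambda$ bits, where $u,d>1$. We prove that
\[
(u-1)(d-1)\ge 1\ \text{ is sufficient},\qquad (u-1)(d-1)\ge \tfrac14\ \text{ is necessary}.
\]
The second statement covers all schemes in the model of~\cite{KDKW}, linear or not. The first condition is exact for linear schemes with fixed cancellation coefficients, a class that contains our main scheme and the scheme $\Pi_1$ of~\cite{KDKW}. We also add verification to an arbitrary one-round $k$-server scheme at a cost of $O_k(\lambda)$ bits in the same regime. Extensions to more servers and to general linear schemes were posed as open problems in~\cite{KDKW}.

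Large values of $\lambda$ have a second meaning. A cheater who learns any $\mu$ bits about the client's secrets still succeeds with probability at most $2^{\mu-\lambda}$, because it could have guessed them. So $\lambda$ also measures how much of the verification key may leak.

Several ingredients are borrowed. Authentication by universal hashing goes back to~\cite{WC}, and it was used against Byzantine PIR servers in~\cite{WSS}. Graphs made of induced matchings were introduced by Ruzsa and Szemer\'edi~\cite{RS}. Our explicit family is the subset structure of coded caching~\cite{MN}; see also the Kneser graphs in~\cite{FHS}. Our exact converse is an analogue, for subspaces and entropies, of the Plotkin-type bound for such graphs in~\cite{FHS}. A comparable amortization for very long secrets is known for conditional disclosure of secrets~\cite{AARV}.

\section{Preliminaries}

\subsection{Notation}
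We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. The $i$-th unit vector is $\mathbf e_i$, and $v\leftarrow V$ means that $v$ is drawn uniformly from $V$, independently of earlier choices. Entropy and mutual information are denoted by $H$ and $I$.

\subsection{Hashing and Induced Matchings}
Let $\FF=\FF_{2^w}$. Pad a file $x\in\FF_2^L$ with zeros and split it into $\ell=\lceil L/w\rceil$ symbols $x^{(1)},\dots,x^{(\ell)}\in\FF$. For a key $v\in\FF$, put
\[
h_v(x)=\sum_{e=1}^{\ell}x^{(e)}v^e .
\]
This function is additive in $x$. For $x\ne0$ it is a nonconstant polynomial in $v$ of degree at most $\ell\le L$. Hence
\begin{equation}\label{hash}
\Pr_{v\leftarrow\FF}[h_v(x)=c]\le L2^{-w}\qquad\text{for all }x\neq0\text{ and }c\in\FF .
\end{equation}

A matching in a graph is \emph{induced} if no other edge joins two vertices that it covers. An \emph{$(m,n)$-graph} is a simple bipartite graph whose edges are partitioned into $m$ induced matchings $M_1,\dots,M_m$ of $n$ edges each. We call its two sides $\cK$ (keys) and $\cT$ (tags).

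\subsection{PIR Model}
We use the information-theoretic model of~\cite{KDKW}. Servers $S_1$ and $S_2$ both store $\mathbf x=(x_1,\dots,x_m)$, where each file comes from an alphabet of size $2^L$.

\begin{definition}[Scheme with error $2^{-\lambda}$]\label{model}
A scheme consists of three algorithms. The randomized algorithm $\texttt{QueriesGen}(m,i)$ returns queries $\sigma_1,\sigma_2$ and a private key $\mathrm{vk}$. The deterministic algorithm $\texttt{AnswerGen}(j,\sigma_j,\mathbf x)$ returns the answer $\pi_j$ of $S_j$. The deterministic algorithm $\texttt{Verify}(i,\mathrm{vk},\pi_1,\pi_2)$ returns a file or $\perp$. We require the following.
\begin{itemize}
\item \emph{Correctness.} On honest answers, the output is always $x_i$.
\item \emph{Privacy.} For each $j$, the distribution of $\sigma_j$ does not depend on $i$.
\item \emph{Verifiability.} For all $\mathbf x$, $i$ and $j$, if an unbounded adversary who sees $(\mathbf x,i,\sigma_j)$ replaces $\pi_j$, then the output lies outside $\{x_i,\perp\}$ with probability at most $2^{-\lambda}$.
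\end{itemize}
\end{definition}

Let the query and answer alphabets of $S_j$ have sizes $2^{U_j}$ and $2^{D_j}$. The upload and download per server are $U=(U_1+U_2)/2$ and $D=(D_1+D_2)/2$.

\begin{definition}[Fixed linear scheme]\label{fixedlin}
A scheme is \emph{fixed linear} if files and answers are vectors over a finite field and two conditions hold.
\begin{itemize}
\item For every query, the answer is a linear function of $\mathbf x$.
\item For every $i$ there are matrices $G_{i,1},G_{i,2}$, not depending on the client's coins, such that \texttt{Verify} reads the answers only through $G_{i,1}\pi_1+G_{i,2}\pi_2$. On honest answers, this combination does not depend on the files other than $x_i$.
\end{itemize}
\end{definition}
The queries may have any distribution, the answers may depend on them in any way, and the final test is unrestricted.

\begin{definition}[Achievable pair]
Fix $t>0$. A pair $(u,d)$ is \emph{achievable} if, for every $m$, there is a sequence of schemes with $\lambda\to\infty$ and
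\[
L=(t+o(1))\lambda,\qquad U\le(u+o(1))\lambda,\qquad D\le L+(d+o(1))\lambda .
\]
The $o(1)$ terms may depend on $m$.
\end{definition}

\begin{theorem}\label{main}
For every $t>0$ the following hold.
\begin{enumerate}
\item A pair $(u,d)$ is achievable by fixed linear schemes if and only if $u,d>1$ and $(u-1)(d-1)\ge1$.
\item Every achievable pair satisfies $u,d>1$, $(u-1)(d-1)\ge1/4$ and $u+d\ge3$.
\end{enumerate}
\end{theorem}

So if any schemes achieve $(1+\alpha,1+\beta)$, then ours achieve $(1+2\alpha,1+2\beta)$. To first order, the least total communication over achievable pairs is $2L+8\lambda$ for fixed linear schemes, and it is at least $2L+6\lambda$ in general.

\section{Our Constructions}

The client retrieves the file by the two-server scheme of~\cite{chor} and tests it against $n$ short hashes. Each test needs a key that one server has and the other lacks. Giving each file its own keys would cost $m\lambda$ bits of upload. Instead, we let many files use the same key and add the hashes of many files into the same tag. Inducedness ensures that the keys on which the servers differ affect the tested tags only through the wanted file.

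\subsection{A Two-Server Scheme from Induced Matchings}

Let $G$ be an $(m,n)$-graph and put $w=\lceil\lambda/n+\log L\rceil$. The scheme $\Pi_G$ works as follows.
\begin{itemize}
\item $\texttt{QueriesGen}(m,i)$: Draw $\mathbf f_1\leftarrow\FF_2^m$ and put $\mathbf f_2=\mathbf f_1+\mathbf e_i$. For each $a\in\cK$, draw $v_{1,a}\leftarrow\FF$. If $M_i$ covers $a$, draw $v_{2,a}\leftarrow\FF$; otherwise put $v_{2,a}=v_{1,a}$. Return $\sigma_j=(\mathbf f_j,(v_{j,a})_{a\in\cK})$, and keep all keys as $\mathrm{vk}$.
\item $\texttt{AnswerGen}(j,\sigma_j,\mathbf x)$: Return $z_j=\sum_l f_{j,l}x_l$ and, for each $b\in\cT$, the tag
\[
y_{j,b}=\sum_{l=1}^m\ \sum_{a:\,(a,b)\in M_l}h_{v_{j,a}}(x_l).
\]
\item $\texttt{Verify}(i,\mathrm{vk},\pi_1,\pi_2)$: Put $\hat x=z_1+z_2$. Return $\hat x$ if
\begin{equation}\label{test}
y_{1,b}+y_{2,b}=h_{v_{1,a}}(\hat x)+h_{v_{2,a}}(\hat x)\qquad\text{for all }(a,b)\in M_i,
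\end{equation}
and return $\perp$ otherwise.
\end{itemize}

For example, take three files, three keys, and the three tags
\[
h_{v_2}(x_1)+h_{v_1}(x_2),\qquad h_{v_3}(x_1)+h_{v_1}(x_3),\qquad h_{v_3}(x_2)+h_{v_2}(x_3).
\]
To retrieve $x_1$, the client gives the servers the same $v_1$ and independent values of $v_2$ and $v_3$. The first two tags then yield two independent tests of $x_1$. The third tag is not used.

\begin{theorem}\label{construction}
The scheme $\Pi_G$ is a fixed linear scheme with error $2^{-\lambda}$, and
\[
U\le m+\frac{|\cK|}{n}\lambda+|\cK|(1+\log L),\qquad
D\le L+\frac{|\cT|}{n}\lambda+|\cT|(1+\log L).
\]
\end{theorem}
\begin{proof}
The costs follow from the choice of $w$. Each query is uniformly distributed, which gives privacy.

Let $(a,b)\in M_i$ and let $(a',b)$ be another edge at $b$. Since $M_i$ is induced, it does not cover $a'$. Hence $v_{1,a'}=v_{2,a'}$, and the terms of this edge cancel in $y_{1,b}+y_{2,b}$. Honest answers therefore satisfy
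\[
z_1+z_2=x_i,\qquad y_{1,b}+y_{2,b}=h_{v_{1,a}}(x_i)+h_{v_{2,a}}(x_i).
\]
This proves correctness. These sums are all that the client reads, so the scheme is fixed linear over $\FF_2$.

By symmetry, suppose that $S_1$ cheats. Condition on $\sigma_1$ and on its coins. This fixes the offsets $E$ and $E_b$ that it adds to $z_1$ and $y_{1,b}$. A wrong output requires $E\neq0$ and
\[
h_{v_{2,a}}(E)=E_b+h_{v_{1,a}}(E)\qquad\text{for all }(a,b)\in M_i .
\]
The $n$ keys $v_{2,a}$ occurring here are still independent and uniform. By~\eqref{hash}, the probability is at most $(L2^{-w})^n\le2^{-\lambda}$.
\end{proof}

\subsection{Choice of the Graph}

For $0\le s\le m-1$, define the graph $G_s$ by letting $\cK$ consist of the $s$-subsets of $[m]$, letting $\cT$ consist of the $(s+1)$-subsets, and putting
\[
M_i=\{(a,a\cup\{i\}):a\in\cK,\ i\notin a\}.
\]
If $a\subset b$, $i\notin a$ and $i\in b$, then $b=a\cup\{i\}$. So $M_i$ is induced. Its size is $n=\binom{m-1}{s}$, and
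\begin{equation}\label{ratios}
\frac{|\cK|}{n}=\frac{m}{m-s},\qquad\frac{|\cT|}{n}=\frac{m}{s+1}.
\end{equation}

\begin{proof}[Proof of achievability in Theorem~\ref{main}]
For $u,d>1$, the condition $(u-1)(d-1)\ge1$ says that $1/u+1/d\le1$. Take $s=\lfloor m/d\rfloor$. Then $s+1>m/d$ and $m-s\ge m/u$, so the ratios in~\eqref{ratios} are at most $u$ and $d$. The remaining terms in Theorem~\ref{construction} are $O(2^m\log L)=o(\lambda)$.
\end{proof}

The term $2^m$ can be reduced. For each constant $c<1/4$ there are $N$-vertex graphs whose edges split into $N^{\Omega(1/\log\log N)}$ induced matchings of size $cN$~\cite{Fischer,GKK}; see also~\cite{FHS}. The bipartite double cover has $N$ vertices on each side and induced matchings of size $2cN$. Deleting surplus matchings and applying Theorem~\ref{construction} gives the following bound, in which $L$ and $\lambda$ need not be related.

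\begin{corollary}\label{quasi}
For every constant $\gamma>0$, all sufficiently large $m$, and all $L\ge2$ and $\lambda>0$, there is a scheme with error $2^{-\lambda}$ whose total communication is at most
\[
2L+(8+\gamma)\lambda+m^{O_\gamma(\log\log m)}\log L .
\]
\end{corollary}

\begin{remark}[Selective failure]
Definition~\ref{model} does not let a server see whether the client accepts, unlike the models of~\cite{Colombo,AB}. In $\Pi_G$ this bit can leak information, because an altered tag is noticed only if $M_i$ covers it. A standard cut-and-choose step repairs this without changing $(u,d)$.

Run $r=\lceil\lambda^{1/2}\rceil$ independent copies of the keys and tags. Put $e=\lceil\lambda^{3/8}\rceil$ and give each copy the parameter $\lambda_0=(\lambda+r)/(r-2e)$. In a secret random set of $e$ copies, called traps, give both servers identical keys. Reject if the tags differ in a trap, or if more than $e$ other copies fail~\eqref{test}. A wrong file must pass $r-2e$ copies, which has probability at most $2^r2^{-(r-2e)\lambda_0}=2^{-\lambda}$.

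A server's query is independent of $i$ and of the trap set jointly. If it alters $z_j$, acceptance is the event just bounded. If it alters only tags, in at most $e$ copies, the client accepts exactly when none of these copies is a trap. If it alters more than $e$ copies, it avoids all traps with probability at most $(1-e/r)^e$. Hence its view, together with the client's verdict, is within statistical distance $\exp(-\Omega(\lambda^{1/4}))$ of a distribution that does not depend on $i$.
\end{remark}

\subsection{More Servers and Arbitrary PIR Schemes}

Let $\Pi$ be any correct one-round PIR scheme for $k\ge2$ servers, with no algebraic structure assumed. We distribute the keys by the even/odd pattern used in visual cryptography~\cite{NS} and function secret sharing~\cite{BGI}.
\begin{itemize}
\item \texttt{QueriesGen}: Generate the queries of $\Pi$. If $M_i$ covers $a\in\cK$, draw $v_{a,C}\leftarrow\FF$ for every $C\subseteq[k]$ of odd size. Otherwise do so for every $C$ of even size. For each $a$, give $S_j$ the sorted list $V_{j,a}$ of the $2^{k-2}$ keys $v_{a,C}$ with $j\in C$, with repetitions and without the labels $C$.
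\item \texttt{AnswerGen}: Return the answer of $\Pi$ and the tags $y_{j,b}=\sum_l\sum_{a:(a,b)\in M_l}\sum_{v\in V_{j,a}}h_v(x_l)$.
\item \texttt{Verify}: Decode $\hat x$ as in $\Pi$. Return it if $\sum_jy_{j,b}=\sum_{|C|\text{ odd}}h_{v_{a,C}}(\hat x)$ for all $(a,b)\in M_i$. Otherwise, or if decoding fails, return $\perp$.
\end{itemize}

\begin{theorem}\label{compiler}
The resulting scheme is correct, and it is private against every coalition of at most $k-1$ servers against which $\Pi$ is private. Any $k-1$ colluding servers cause a wrong output with probability at most $2^{-\lambda}$. Each query grows by $2^{k-2}|\cK|w$ bits and each answer by $|\cT|w$ bits.
\end{theorem}
\begin{proof}
A key held by an even number of servers cancels in the sum of the tags. Correctness now follows from inducedness, as in Theorem~\ref{construction}.

Fix a server $S_j$ outside the coalition. The map $C\mapsto C\setminus\{j\}$ is a bijection from the even subsets of $[k]$ onto all subsets of $[k]\setminus\{j\}$, and likewise from the odd subsets. So the lists of the other servers have the same joint distribution in both cases. They are independent of the queries of $\Pi$, which proves privacy.

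For verifiability, condition on all randomness except the $n$ keys $v_{a,\{j\}}$, which only $S_j$ receives. This fixes $\hat x$ and the total offset $E_b$ that the coalition adds at each tag $b$. The test at $(a,b)\in M_i$ becomes $\sum_{|C|\text{ odd}}h_{v_{a,C}}(\hat x+x_i)=E_b$. If $\hat x\ne x_i$, then by~\eqref{hash} all $n$ tests pass with probability at most $(L2^{-w})^n\le 2^{-\lambda}$.
\end{proof}

With $G=G_{\lfloor m/2\rfloor}$, the additional cost per server is at most $2^{k-1}\lambda$ bits of upload and $2\lambda$ bits of download, plus $O(2^{k+m}\log L)$.

\section{Lower Bounds}

\subsection{A Forgery Lemma}

Fix a scheme with error $2^{-\lambda}$ and an honest server $S_j$. Let $X=(X_1,\dots,X_m)$ be a uniform database and $\theta$ a uniform index. Let $Q$ be the query to $S_j$ and $P$ the query to the other server, both generated for $\theta$. Let $B$ and $A$ be the honest answers to $Q$ and $P$, respectively.

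The next lemma describes a family of attacks. The cheater guesses some information $Z$ about the honest query and moves to another database that preserves a quantity $\Sigma$. It leaves to chance whatever the two answers still have in common.

\begin{lemma}\label{forge}
Let $Z$ be a finite random variable such that $R=(\theta,P,Q,Z)$ is independent of $X$. Let $\Sigma$ be a function of $(\theta,Z,X)$. If $H(X_\theta\mid B,\Sigma,R)\ge(1-\delta)L$, then
\[
I(Z;Q\mid\theta,P)+I(A;B\mid\Sigma,R)\ \ge\ (1-\delta-1/L)\lambda-1 .
\]
The same holds with $B$ replaced by a function $\tilde B$ of $(\theta,B)$, provided that \texttt{Verify} reads $B$ only through $\tilde B$.
\end{lemma}
\begin{proof}
Given $(R,X)$, draw $X'$ uniformly among the databases that give the same $(B,\Sigma)$ as $X$. Then $(R,X')$ has the same distribution as $(R,X)$, and $X,X'$ are independent given $(R,B,\Sigma)$. By data processing and Fano's inequality,
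\[
\Pr[X'_\theta\ne X_\theta]\ge1-\delta-1/L .
\]
Let $A'$ be the honest answer to $P$ on $X'$.

Call a tuple $(\theta,P,Q,X,\hat A)$ \emph{winning} if $(\hat A,B)$ is the pair of honest answers to $(P,Q)$ on some database whose $\theta$-th file differs from $X_\theta$. By correctness, the client then outputs a wrong file, whichever coins produced $(P,Q)$. The tuple with $\hat A=A'$ is winning with probability at least $1-\delta-1/L$.

A cheater can draw $\hat A$ from the conditional distribution of $A'$ given $(\theta,P,X)$. Its tuple is winning with probability at most $2^{-\lambda}$. The relative entropy of the first tuple with respect to the second is $I(A';Q\mid\theta,P,X)$. Data processing for the winning event gives
\[
I(A';Q\mid\theta,P,X)\ge(1-\delta-1/L)\lambda-1 .
\]
The left side is at most $I(Z;Q\mid\theta,P)+I(A';Q\mid\theta,P,Z,X)$, since $X$ is independent of $R$. Moreover,
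\begin{align*}
I(A';Q\mid\theta,P,Z,X)&=H(A'\mid\theta,P,Z,X)-H(A'\mid R,X)\\
&\le H(A'\mid\theta,P,Z,\Sigma)-H(A'\mid R,B,\Sigma)\\
&=H(A\mid\theta,P,Z,\Sigma)-H(A\mid R,B,\Sigma).
\end{align*}
Given $(\theta,P,Z)$, the pair $(A,\Sigma)$ is a function of $X$ and is therefore independent of $Q$. So the last line equals $I(A;B\mid\Sigma,R)$. The proof for $\tilde B$ is identical.
\end{proof}

The hypothesis holds when $B$ and $\Sigma$ are short and are formed without knowledge of $\theta$.

\begin{lemma}\label{hidden}
With $R$ as above, suppose that $Z-Q-(\theta,P)$ is a Markov chain. If $W$ is a function of $(Q,Z,X)$ and $H(W\mid Q,Z)\le c$, then $H(X_\theta\mid W,R)\ge L-c/m$.
\end{lemma}
\begin{proof}
By privacy and the Markov property, $\theta$ is independent of $(Q,Z)$. For each value of $(Q,Z)$, independence of the files gives $\sum_iI(X_i;W)\le H(W)$. Now average. Conditioning on $P$ changes nothing, since $X$ is independent of $R$.
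\end{proof}

For integers $r\ge1$, define
\[
\lambda_r=\Bigl(1-\frac{r(2D+L)}{mL}-\frac1L\Bigr)\lambda-1,\qquad
\Delta_j=D_j-L+\frac{2D}{m},\qquad\Delta=\frac{\Delta_1+\Delta_2}{2}.
\]
An answer has at most $2D$ bits. Suppose that $Z-Q-(\theta,P)$ is a Markov chain, that $\Sigma$ is a function of $(Z,X)$, and that $(B,\Sigma)$ consists of at most $r$ answers and $r$ files. Then the two lemmas give
\begin{equation}\label{key}
I(Z;Q\mid\theta,P)+I(A;B\mid\Sigma,R)\ge\lambda_r .
\end{equation}
Write $R_0=(\theta,P,Q)$. Taking $Z$ and $\Sigma$ constant, and then taking $Z=Q$ and $\Sigma=B$, we get
\begin{equation}\label{basic}
I(A;B\mid R_0)\ge\lambda_1,\qquad H(Q\mid\theta,P)\ge\lambda_1 .
\end{equation}
By correctness, $(R_0,A,B)$ determines $X_\theta$. Lemma~\ref{hidden}, applied to the other server, therefore gives
\begin{equation}\label{file}
I(X_\theta;B\mid A,R_0)=H(X_\theta\mid A,R_0)\ge L-2D/m .
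\end{equation}
Subtracting the two mutual informations from $H(B\mid R_0)\le D_j$ yields
\begin{equation}\label{waste}
H(B\mid A,X_\theta,R_0)\le\Delta_j-\lambda_1 .
\end{equation}

\subsection{Arbitrary Schemes}

\begin{theorem}\label{general}
Every scheme with error $2^{-\lambda}$ satisfies, for every integer $r\ge1$,
\begin{align}
U&\ge r\lambda_r-\tbinom r2(\Delta-\lambda_1),\label{path}\\
\Delta&\ge r\lambda_r-\tbinom r2(U-\lambda_1).\label{star}
\end{align}
\end{theorem}
\begin{proof}
In each part we sample a collection $\Gamma$ of indices and queries, independently of $X$. Because of this independence, conditioning on all of $\Gamma$ in place of $R$ does not change entropies of functions of $(R,X)$.

\emph{A path of queries.} Let $Q_0$ be a query to one of the servers, and let $\Theta=(\theta_1,\dots,\theta_r)$ be independent uniform indices. For $s=1,\dots,r$, draw $Q_s$ as the query to the opposite server, conditioned on the index $\theta_s$ and the query $Q_{s-1}$. By privacy and induction, each triple $(\theta_s,Q_{s-1},Q_s)$ is distributed as in the scheme. Let $B_s$ be the honest answer to $Q_s$.

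Apply~\eqref{key} with $(\theta,P,Q)=(\theta_s,Q_{s-1},Q_s)$ and
\[
Z=(Q_r,\theta_{s+1},\dots,\theta_r),\qquad\Sigma=(B_r,X_{\theta_{s+1}},\dots,X_{\theta_r}).
\]
By the Markov property, the first term of~\eqref{key} is $H(Q_r\mid Q_{s-1},\Theta)-H(Q_r\mid Q_s,\Theta)$. The second term is at most
\[
H(B_s\mid\Sigma,\Gamma)\le\sum_{a=s+1}^rH(B_{a-1}\mid B_a,X_{\theta_a},\Gamma),
\]
and each summand is bounded by~\eqref{waste} for the server that receives $Q_{a-1}$. Sum over $s$. The first terms telescope to $H(Q_r\mid Q_0,\Theta)$, which is at most the length of $Q_r$. Averaging over the two choices of starting server gives $r\lambda_r\le U+\binom r2(\Delta-\lambda_1)$. This is~\eqref{path}.

\emph{A star of queries.} Let $Q$ be a query to $S_j$. Given $Q$, draw $r$ independent copies $(\theta_s,P_s)$ of $(\theta,P)$, and let $A_s$ be the honest answer to $P_s$. Put $Z_s=(\theta_a,P_a)_{a\le s}$ and $\Sigma_s=(A_a,X_{\theta_a})_{a\le s}$. Conditional independence and~\eqref{basic} give
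\[
I(Z_{s-1};Q\mid\theta_s,P_s)\le I(Z_{s-1};Q)\le(s-1)\,I(\theta,P;Q)\le(s-1)(U_j-\lambda_1).
\]
So~\eqref{key}, with $Z=Z_{s-1}$ and $\Sigma=\Sigma_{s-1}$, shows that
\[
I(A_s;B\mid\Sigma_{s-1},\Gamma)\ge\lambda_r-(s-1)(U_j-\lambda_1).
\]
By the chain rule,
\[
D_j\ge I(\Sigma_r;B\mid\Gamma)\ge I(X_{\theta_1};B\mid A_1,\Gamma)+\sum_{s=1}^rI(A_s;B\mid\Sigma_{s-1},\Gamma).
\]
Using~\eqref{file} for the first term and averaging over $j$ proves~\eqref{star}.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{main}]
Fix $r$ and divide~\eqref{path} and~\eqref{star} by $\lambda$. Let $\lambda\to\infty$ and then $m\to\infty$. We obtain
\[
u\ge r-\tbinom r2(d-1),\qquad d\ge r-\tbinom r2(u-1).
\]
Since $r$ is arbitrary, $u,d>1$. The case $r=2$ gives $u+d\ge3$. By symmetry, assume $y=d-1\le u-1$. If $y\ge1/2$, the product bound is immediate. Otherwise take $r=\lceil1/y\rceil=1/y+\eta$ with $0\le\eta<1$. Then
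\[
u\ge\frac1{2y}+\frac12+\frac{\eta(1-\eta)y}{2},
\]
so $(u-1)y\ge(1-y)/2>1/4$.
\end{proof}

At the endpoint $d=1$, the factor $m$ in the upload returns.

\begin{corollary}\label{endpoint}
For each $t>0$ there is $c>0$ such that the following holds for all sufficiently large $m$. Every sequence of schemes with $\lambda\to\infty$, $L=(t+o(1))\lambda$ and $D\le L+(1+o(1))\lambda$ has $U\ge(cm-o(1))\lambda$.
\end{corollary}
\begin{proof}
Here $\lambda_r/\lambda\ge1-O_t(r/m)-o(1)$ and $(\Delta-\lambda_1)/\lambda\le O_t(1/m)+o(1)$. So~\eqref{path} gives $U/\lambda\ge r-\kappa r^2/m-o(1)$ for some $\kappa=\kappa(t)$. Take $r=\lfloor m/(2\kappa)\rfloor$.
\end{proof}

\subsection{Fixed Linear Schemes}

We need a fact about subspaces. Let $V$ be a finite vector space, and write $\rho(W)=\log|W|$ for a subspace $W$. Let $Y$ be a random subspace of $V$ and put $f(W)=\EE\rho(W\cap Y)$. Build a chain $0=W_0\subset W_1\subset\dots\subset W_N=V$ by choosing each $W_a\supsetneq W_{a-1}$ to maximize
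\[
\beta_a=\frac{f(W_a)-f(W_{a-1})}{\rho(W_a)-\rho(W_{a-1})}.
\]
This is a filtration of Harder--Narasimhan type~\cite{HN}. Clearly $0\le\beta_a\le1$. Also $\beta_{a+1}\le\beta_a$, since otherwise $W_{a+1}$ would have been a better choice than $W_a$. A function $g$ on subspaces is \emph{submodular} if $g(W+W')+g(W\cap W')\le g(W)+g(W')$ for all $W,W'$.

\begin{lemma}\label{filtration}
For every nondecreasing submodular $g$ and every $a\in[N]$,
\[
\EE\bigl[g(W_a\cap Y)-g(W_{a-1}\cap Y)\bigr]\ge\beta_a\bigl(g(W_a)-g(W_{a-1})\bigr).
\]
\end{lemma}
\begin{proof}
Build a chain $W_{a-1}=T_0\subset\dots\subset T_e=W_a$ by choosing each $T_b$, subject to $T_{b-1}\subsetneq T_b\subseteq W_a$, to minimize
\[
c_b=\frac{g(T_b)-g(T_{b-1})}{\rho(T_b)-\rho(T_{b-1})}.
\]
Put $c_0=0$. As above, $c_0\le c_1\le\dots\le c_e$. Submodularity and the minimality of $c_b$ give
\[
g(T_b\cap Y)-g(T_{b-1}\cap Y)\ge g\bigl(T_{b-1}+(T_b\cap Y)\bigr)-g(T_{b-1})\ge c_b\bigl(\rho(T_b\cap Y)-\rho(T_{b-1}\cap Y)\bigr).
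\]
Hence the left side of the lemma is at least
\[
\sum_bc_b\bigl(f(T_b)-f(T_{b-1})\bigr)=\sum_b(c_b-c_{b-1})\bigl(f(W_a)-f(T_{b-1})\bigr).
\]
The maximality of $\beta_a$ implies $f(W_a)-f(T_{b-1})\ge\beta_a(\rho(W_a)-\rho(T_{b-1}))$. Substituting this and summing by parts again, we get the lower bound $\beta_a\sum_bc_b(\rho(T_b)-\rho(T_{b-1}))=\beta_a(g(W_a)-g(W_{a-1}))$.
\end{proof}

\begin{proof}[Proof of the converse in part 1 of Theorem~\ref{main}]
Take a fixed linear scheme from a sequence achieving $(u,d)$, with $m$ and $\lambda$ large. Constants in $O(\cdot)$ depend only on $t,u,d$. Fix the honest server $S_j$. Let $V$ be the space of linear forms on its answers, so that $\rho(V)=D_j$. Let $Y_i\subseteq V$ be the row space of $G_{i,j}$, and put $Y=Y_\theta$ and $\tilde B=G_{\theta,j}B$. The proofs of~\eqref{file} and of the first inequality in~\eqref{basic} apply to $\tilde B$. They give $\EE\rho(Y)\ge H(\tilde B\mid R_0)\ge L+\lambda_1-2D/m$, and so
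\begin{equation}\label{unused}
\rho(V)-\EE\rho(Y)\le\Delta_j-\lambda_1 .
\end{equation}

\emph{Step 1: how much of the query a subspace depends on.} Write $B=\sum_l\varphi_l(Q)X_l$ with matrices $\varphi_l(Q)$. For a subspace $W\subseteq V$ and a set $J$ of indices, let $\Phi_{W,J}=(y\circ\varphi_l(Q))_{y\in W,\,l\in J}$. From now on, let $J$ be the set of values of $\nu=\lfloor\sqrt m\rfloor$ uniform indices, independent of each other and of everything else. Define
\[
g(W)=H(\Phi_{W,J}\mid J).
\]
The pair $(\Phi_{W,J},\Phi_{W',J})$ determines $\Phi_{W+W',J}$, and each of its members determines $\Phi_{W\cap W',J}$. So $g$ is nondecreasing and submodular, with $g(0)=0$ and $g(V)\le U_j$.

\emph{Step 2: an attack for every subspace.} We claim that there is $\lambda'=\lambda-O(\lambda/\sqrt m+1)$ such that, for every $W$,
\begin{equation}\label{cut}
\lambda'\le\EE\bigl[g(W)-g(W\cap Y)\bigr]+\EE\bigl[\rho(Y)-\rho(W\cap Y)\bigr].
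\end{equation}
Put $J^+=J\cup\{\theta\}$. Apply Lemma~\ref{forge} to $\tilde B$, with
\[
Z=(J,\Phi_{W,J^+}),\qquad
\Sigma=\Bigl((X_l)_{l\notin J^+},\ \bigl(\textstyle\sum_{l\in J^+}y(\varphi_l(Q)X_l)\bigr)_{y\in W}\Bigr).
\]
Given $R$, knowing $\Sigma$ is the same as knowing the files outside $J^+$ and the values $y(B)$ for $y\in W$. Hence
\[
I(A;\tilde B\mid\Sigma,R)\le H(\tilde B\mid\Sigma,R)\le\EE[\rho(Y)-\rho(W\cap Y)].
\]

To check the hypothesis of the lemma, fix $Q$, $J^+$ and the files outside $J^+$. Then $\sum_{l\in J^+}I(X_l;B)\le D_j$. The $\nu+1$ sampled indices, including $\theta$, are exchangeable and independent of $Q$, and $\Pr[\theta\in J]\le\nu/m$. Therefore
\[
H(X_\theta\mid\tilde B,\Sigma,R)\ge L-\frac{D_j}{\nu+1}-\frac{\nu L}{m},
\]
and we may take $\delta=O(1/\sqrt m)$.

It remains to bound
\[
I(Z;Q\mid\theta,P)\le H(\Phi_{W,J}\mid\theta,P,J)+H(\Phi_{W,\{\theta\}}\mid\Phi_{W,J},\theta,J).
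\]
As the $\nu+1$ indices are added one at a time, the entropy increments are nonincreasing and sum to at most $U_j$. So the last term is at most $U_j/(\nu+1)$. For $l\ne\theta$, the cancellation in Definition~\ref{fixedlin} shows that $(\theta,P)$ determines $G_{\theta,j}\varphi_l(Q)$. Thus, when $\theta\notin J$, the triple $(\theta,P,J)$ determines $\Phi_{W\cap Y,J}$. Since $\theta$, $J$ and $Q$ are independent,
\[
H(\Phi_{W,J}\mid\theta,P,J)\le\EE[g(W)-g(W\cap Y)]+\nu U_j/m .
\]
All error terms are independent of $W$, so~\eqref{cut} follows. We may assume $\lambda'>0$.

\emph{Step 3: combining the attacks.} Take the filtration $(W_a)$ defined by $Y$. Put $g_a=g(W_a)-g(W_{a-1})$ and $\rho_a=\rho(W_a)-\rho(W_{a-1})$. By~\eqref{cut} with $W=W_a$ and Lemma~\ref{filtration},
\begin{equation}\label{cuts}
\sum_{b\le a}(1-\beta_b)g_b\ \ge\ \Lambda_a:=\max\Bigl\{0,\ \lambda'-\sum_{b>a}\beta_b\rho_b\Bigr\}\qquad(0\le a\le N).
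\end{equation}
In particular, $\Lambda_0=0$ and $\Lambda_N=\lambda'$. The numbers $\mu_a=\Lambda_a-\Lambda_{a-1}$ satisfy $0\le\mu_a\le\beta_a\rho_a$ and sum to $\lambda'$. If $\beta_a=1$, then all earlier $\beta_b$ equal $1$, and~\eqref{cuts} forces $\Lambda_a=0$. Hence $\mu_a>0$ implies $0<\beta_a<1$.

On the indices with $\beta_a<1$, the weights $1/(1-\beta_a)$ are nonincreasing. Summation by parts in~\eqref{cuts} therefore gives $U_j\ge\sum_ag_a\ge\sum_{\mu_a>0}\mu_a/(1-\beta_a)$. The left side of~\eqref{unused} equals $\sum_a(1-\beta_a)\rho_a$. Consequently
\[
U_j-\lambda'\ge\sum_{\mu_a>0}\mu_a\frac{\beta_a}{1-\beta_a},\qquad
\Delta_j-\lambda_1\ge\sum_{\mu_a>0}\mu_a\frac{1-\beta_a}{\beta_a}.
\]
Both quantities are positive, and by the Cauchy--Schwarz inequality their product is at least $\lambda'^2$. A second application, over $j=1,2$, gives $(U-\lambda')(\Delta-\lambda_1)\ge\lambda'^2$. Divide by $\lambda^2$, let $\lambda\to\infty$, and then let $m\to\infty$. This yields $u,d>1$ and $(u-1)(d-1)\ge1$.
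\end{proof}

\section{Comparisons}

Table~\ref{comp} gives upper bounds on the upload cost (UC) and download cost (DC), summed over both servers. We fix $m$ and $t$ and omit $o(\lambda)$ terms. For the scheme $\Pi_3$ of~\cite{KDKW}, $p\ge2^\lambda$ is the order of the hash group and $r$ is its modulus. IT stands for information-theoretic.

\begin{table}[ht]
\centering
\caption{Costs of two-server schemes}\label{comp}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & UC & DC & Verification\\ \hline
Plain scheme of \cite{chor} & $2m=o(\lambda)$ & $2L$ & none\\ \hline
$\Pi_1$ of \cite{KDKW} & $4m\lambda$ & $4L$ & IT\\ \hline
$\Pi_3$ of \cite{KDKW} & $4m\log p$ & $2L+2\log r$ & discrete logarithm\\ \hline
$\Pi_G$ with $G=G_{m-1}$ & $2m\lambda$ & $2L+2\lambda$ & IT\\ \hline
$\Pi_G$ with $G=G_{\lfloor m/2\rfloor}$ & $4\lambda$ & $2L+4\lambda$ & IT\\ \hline
$\Pi_G$ with $G=G_0$ & $2\lambda$ & $2L+2m\lambda$ & IT\\ \hline
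\end{tabular}
\end{table}

For $t\ge2$, the balanced graph $G_{\lfloor m/2\rfloor}$ divides the upload of $\Pi_1$ by $m$ without increasing its download, to first order. For $t=1$, the scheme $\Pi_1$ has $D=L+\lambda+o(\lambda)$. Corollary~\ref{endpoint} then shows that its upload is optimal up to a constant factor among schemes with that download.

The omitted terms matter when $\lambda$ is small. Even with Corollary~\ref{quasi}, our overhead is $O(\lambda)$ only once $\lambda$ exceeds a threshold of order $m^{O(\log\log m)}\log L$. For a large database and a conventional security parameter, we claim no improvement in total communication over~\cite{KZ1,KZ2,EKN1,EKN2,AB}. The graph $G_{m-1}$, however, is just a star with $m$ edges. For all parameters it gives $U\le m(\lambda+\log L+2)$ and $D\le L+\lambda+\log L+1$. So a download rate close to $1/2$, with short queries as in $\Pi_3$, needs no computational assumption.

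\section{Conclusion}

When the error is exponentially small in the file length and the files are long enough, the cost of a bit of security in two-server PIR can be made independent of the number of files. What remains is a tradeoff between upload and download. We determined it exactly for fixed linear schemes. For arbitrary schemes we determined it only up to a factor of two in $u-1$ and $d-1$, and we do not know whether nonlinear answers or secret cancellation coefficients can achieve $(u-1)(d-1)<1$. It is also open how large $\lambda$ must be, as a function of $m$, before an overhead of $O(\lambda)$ becomes possible. By Theorem~\ref{construction}, any smaller family of graphs with linear-size induced matchings lowers our threshold.

\end{document}
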